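# On the Convergence of the PMHSS Iteration with V = W: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Bai, Benzi and Chen for the *preconditioned modified HSS* (**PMHSS**) iteration with $V=W$. The theorem concerns linear systems $(W+\imath T)x=b$ in which $W$ and $T$ are real symmetric positive semidefinite matrices with no common nonzero null vector. Both matrices may be singular, and the iteration parameter $\alpha$ is any positive number. The proof consists of one substitution and one quotient of quadratic forms, and it yields the exact spectral radius of the iteration matrix. Under the same assumptions, the substitution also gives the eigendecomposition of the preconditioned matrix and the exact contraction factor in the norm induced by $\alpha W+T$.

**Keywords:** complex symmetric linear system, PMHSS iteration, semidefinite matrix pair, convergence theory, spectral properties.

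**AMS(MOS) Subject Classifications:** 65F10, 65F08, 15A22.

## 1 Introduction

Let $W,T\in\mathbb R^{n\times n}$ be symmetric positive semidefinite, and let $\imath=\sqrt{-1}$. We are concerned with the linear system

$$Ax=b,\qquad A=W+\imath T,\qquad x,b\in\mathbb C^n. \tag{1.1}$$

Applications are described in [3, 5]. Throughout, $\operatorname{null}(\cdot)$, $\operatorname{sp}(\cdot)$, $\rho(\cdot)$ and $\kappa_2(\cdot)$ stand for null space, spectrum, spectral radius and Euclidean condition number.

Starting from the *Hermitian and skew-Hermitian splitting* (**HSS**) iteration of Bai, Golub and Ng [7], Bai, Benzi and Chen developed the *modified HSS* iteration [5] and then the PMHSS iteration [6]. The latter involves a parameter $\alpha>0$ and an auxiliary matrix $V$. Their main convergence theorem [6, Theorem 3.1] treats the choice $V=W$. It says that $A$ is nonsingular exactly when

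$$\operatorname{null}(W)\cap\operatorname{null}(T)=\{0\}, \tag{1.2}$$

and that the iteration then converges for every $\alpha>0$. It bounds the convergence factor by an explicit quantity $\sigma(\alpha)\le\sqrt{\alpha^2+1}/(\alpha+1)$.

The proof in [6] works by rotations in the complex plane. Nonsingularity is obtained from the Hermitian part of $(1-\imath)A$. For the spectral radius, the factors $1-\imath$ and $1+\imath$ are inserted into the iteration matrix, which is rearranged until $(\alpha W+T)^{-1}(\alpha W-T)$ appears. One must also know that the eigenvalues of this matrix are real and lie in $[-1,1]$, a step left to the reader.

Later treatments use the eigenvalues of $W^{-1}T$. Bertolazzi and Frego [8, Lemma 1.1] reach these by manipulating a determinant, and then maximize the modulus of a fractional linear function over a half-line. Their lemma allows two parameters, but requires $W$ to be definite and gives only a data-independent bound. They state the semidefinite case for $\alpha=1$ as a corollary. Closest to our argument is the calculation of Andersson, Liu and Markidis [1, Section 2.5]; see also [4]. For $\alpha=1$ and definite $W$, they write the eigenvalues of $(W+T)^{-1}A$ as $1+(\imath-1)\eta/(\eta+1)$ with $\eta\in\operatorname{sp}(W^{-1}T)$.

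In this note we prove the whole of [6, Theorem 3.1] by starting from the matrix

$$E=(\alpha W+T)^{-1}T,$$

which exists under (1.2) even when $W$ and $T$ are both singular. The matrices in the convergence estimate can be written in terms of $E$ by inspection, and the estimate becomes

$$(1-\tau)^2+\tau^2\le1,\qquad 0\le\tau\le1.$$

The proof needs no rotation, determinant, diagonalization, fractional linear map or limiting argument. A single observation about two quadratic forms gives the nonsingularity of $A$, the nonsingularity of $\alpha W+T$, and the location of the eigenvalues.

Measuring one of two semidefinite forms against their sum is an old device. It underlies the functional calculus of Pusz and Woronowicz [9], and related normalizations occur in the work of Axelsson and co-workers on block preconditioners [2]. The quantity $\eta/(\eta+1)$ in [1] is our $\tau$ in the case considered there. Our contribution is the simplified proof of the full theorem. The original proof is itself short, so the gain is correspondingly modest.

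Section 2 recalls the method. Section 3 contains the proof and its consequences for the preconditioned matrix. Section 4 gives two examples, and Section 5 closes the note.

## 2 The PMHSS Iteration Method

For a symmetric positive definite $V$, one step of the iteration in [6] reads

$$\begin{cases}(\alpha V+W)x^{(k+\frac12)}=(\alpha V-\imath T)x^{(k)}+b,\\ (\alpha V+T)x^{(k+1)}=(\alpha V+\imath W)x^{(k+\frac12)}-\imath b.\end{cases}$$

Set

$$P=\alpha W+T,\qquad c=\frac{\alpha+\imath}{\alpha+1},\qquad \delta=|c|=\frac{\sqrt{\alpha^2+1}}{\alpha+1}<1.$$

When $V=W$, the vector $Wx^{(k+\frac12)}$ can be eliminated. The resulting scheme makes sense whenever $P$ is nonsingular, and it is the form in which [6] covers singular $W$.

**Method 2.1. (The PMHSS Iteration with $V=W$)**
*Choose $\alpha>0$ and $x^{(0)}\in\mathbb C^n$. For $k=0,1,2,\ldots$, solve*

$$Px^{(k+1)}=c\,(\alpha W-\imath T)x^{(k)}+\frac{\alpha(1-\imath)}{\alpha+1}\,b.$$

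Its iteration matrix and its preconditioner are

$$L(\alpha)=c\,P^{-1}(\alpha W-\imath T)\quad\text{and}\quad F(\alpha)=\frac{(\alpha+1)(1+\imath)}{2\alpha}\,P.$$

Comparing the coefficients of $W$ and $T$ shows that $P-c(\alpha W-\imath T)=\frac{\alpha(1-\imath)}{\alpha+1}A$. Thus, as in [6], a solution $x_\star$ of (1.1) is a fixed point of the method, and

$$x^{(k)}-x_\star=L(\alpha)^k(x^{(0)}-x_\star). \tag{2.1}$$

## 3 Theoretical Results

The following is [6, Theorem 3.1]. We state the formula for the spectral radius as an equality, which the argument in [6] also gives.

**Theorem 3.1.** *Suppose that $W,T\in\mathbb R^{n\times n}$ are symmetric positive semidefinite and that $\alpha>0$.*

*(i) The matrix $A=W+\imath T$ is nonsingular if and only if (1.2) holds.*

*(ii) Under (1.2), the matrix $P$ is positive definite and, with $\widetilde Z=P^{-1}(\alpha W-T)$,*

$$\rho(L(\alpha))=\sigma(\alpha):=\delta\max_{\mu\in\operatorname{sp}(\widetilde Z)}\sqrt{\frac{1+|\mu|^2}{2}}\ \le\ \delta<1.$$

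*Consequently, Method 2.1 converges to the unique solution of (1.1) from every starting vector.*

*Proof.* A common null vector of $W$ and $T$ is a null vector of $A$. Conversely, assume (1.2). For $x\ne0$, the numbers $w=x^*Wx$ and $t=x^*Tx$ are nonnegative and not both zero, since a semidefinite form vanishes only on the null space of its matrix. Hence $x^*Ax=w+\imath t\ne0$ and $x^*Px=\alpha w+t>0$. This proves (i) and the definiteness of $P$.

Put $E=P^{-1}T$. Then $P^{-1}(\alpha W)=I-E$, and so

$$\widetilde Z=I-2E,\qquad L(\alpha)=c\,[(I-E)-\imath E]. \tag{3.1}$$

If $Ex=\tau x$ with $x\ne0$, then $Tx=\tau Px$, whence $\tau=t/(\alpha w+t)\in[0,1]$. By (3.1), the eigenvalues of $\widetilde Z$ and $L(\alpha)$ are $\mu=1-2\tau\in[-1,1]$ and $\lambda=c\,[(1-\tau)-\imath\tau]$, with $\tau\in\operatorname{sp}(E)$. Therefore

$$|\lambda|^2=\delta^2\,[(1-\tau)^2+\tau^2]=\delta^2\,\frac{1+\mu^2}{2}\le\delta^2.$$

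Maximizing over $\tau\in\operatorname{sp}(E)$ gives the formula in (ii), and convergence follows from (2.1). □

**Remark 3.1.** *The proof places the spectrum of $L(\alpha)$ on the segment joining $c$ to $-\imath c$. Thus $\delta/\sqrt2\le\rho(L(\alpha))\le\delta$. The upper bound is attained exactly when $E$ has the eigenvalue $0$ or $1$, that is, when $T$ or $W$ is singular. The proof does not use that the entries are real, so Theorem 3.1 also holds for Hermitian positive semidefinite $W$ and $T$.*

The matrix $E$ also describes the preconditioned system. Parts (i) and (ii) of the next theorem recover [6, Theorem 3.2], and part (iii) is a non-asymptotic form of the convergence estimate. Here we do use the spectral theorem for symmetric matrices. We write $\|x\|_P=(x^*Px)^{1/2}$, and use the same symbol for the induced matrix norm.

**Theorem 3.2.** *Assume the hypotheses of Theorem 3.1 together with (1.2). Write*

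$$P^{-\frac12}(W-\alpha T)P^{-\frac12}=Q\operatorname{diag}(\nu_1,\ldots,\nu_n)\,Q^T$$

*with $Q$ real orthogonal, and set $X=P^{-\frac12}Q$. Then*

*(i) $F(\alpha)^{-1}A=X\operatorname{diag}(\xi_1,\ldots,\xi_n)X^{-1}$, where*

$$\xi_j=\frac{\alpha[(\alpha+1)-\imath(\alpha-1)](1-\imath\nu_j)}{(\alpha+1)(\alpha^2+1)};$$

*(ii) $\kappa_2(X)=\sqrt{\kappa_2(P)}$;*

*(iii) $\|L(\alpha)^k\|_P=\sigma(\alpha)^k$ for all $k\ge1$.*

*Proof.* We have

$$X\operatorname{diag}(\nu_j)X^{-1}=P^{-1}(W-\alpha T)=\alpha^{-1}(I-E)-\alpha E.$$

Hence $E=X\operatorname{diag}(\tau_j)X^{-1}$ with $\tau_j=(1-\alpha\nu_j)/(\alpha^2+1)$. Since

$$F(\alpha)^{-1}A=\frac{1-\imath}{\alpha+1}\,[(I-E)+\imath\alpha E]
\quad\text{and}\quad
1-\tau_j+\imath\alpha\tau_j=\frac{\alpha(\alpha+\imath)(1-\imath\nu_j)}{\alpha^2+1},$$

part (i) follows. Part (ii) follows from $XX^T=P^{-1}$.

Finally, $X^TPX=I$ gives $\|Xy\|_P=\|y\|_2$ for all $y\in\mathbb C^n$. By (3.1), the matrix $X^{-1}L(\alpha)X$ is diagonal. Therefore

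$$\|L(\alpha)^k\|_P=\|X^{-1}L(\alpha)^kX\|_2=\rho(L(\alpha))^k=\sigma(\alpha)^k.\qquad\square$$

## 4 Illustrative Examples

The two examples below can be computed by hand. They attain the two bounds in Remark 3.1.

**Example 4.1.** *For a given $\alpha>0$, take $W=I$ and $T=\alpha I$.*

Here $E=\frac12I$, so $\rho(L(\alpha))=\delta/\sqrt2$.

**Example 4.2.** *Take*

$$W=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad T=\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

These matrices satisfy (1.2) and do not commute. Both are singular, so neither $W^{-1}T$ nor $T^{-1}W$ is available. For every $\alpha>0$,

$$E=\begin{pmatrix}0&0\\1&1\end{pmatrix},\qquad L(\alpha)=c\begin{pmatrix}1&0\\-1-\imath&-\imath\end{pmatrix},$$

and hence $\rho(L(\alpha))=\delta$.

The first column of $L(\alpha)$ has Euclidean length $\sqrt3\,\delta\ge\sqrt{3/2}$. One step can therefore increase the Euclidean norm of the error. By Theorem 3.2(iii), it always multiplies the $P$-norm of the error by at most $\delta$.

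## 5 Concluding Remarks

For semidefinite $W$ and $T$ satisfying (1.2), the convergence of PMHSS with $V=W$ rests on the identity $P^{-1}(\alpha W)+P^{-1}T=I$. The two summands have eigenvalues $1-\tau$ and $\tau$ in $[0,1]$, so each eigenvalue of $L(\alpha)/c$ is a convex combination of $1$ and $-\imath$. Singular $W$ and singular $T$ correspond to the two endpoints and need no separate treatment.

The argument depends on $V=W$ and on exact solves with $P$. For a general $V$, the iteration matrix need not be a function of $E$. We claim no simplification of the estimate for that case, which is recorded separately in [6, (3.1)].

## References

[1] M. I. Andersson, F. Liu and S. Markidis, Anderson accelerated PMHSS for complex-symmetric linear systems, arXiv:2308.00630, 2023.

[2] O. Axelsson, S. Farouq and M. Neytcheva, Comparison of preconditioned Krylov subspace iteration methods for PDE-constrained optimization problems: Poisson and convection-diffusion control, *Numer. Algorithms*, 73(2016), 631-663.

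[3] O. Axelsson and A. Kucherov, Real valued iterative methods for solving complex symmetric linear systems, *Numer. Linear Algebra Appl.*, 7(2000), 197-218.

[4] O. Axelsson, M. Neytcheva and B. Ahmad, A comparison of iterative methods to solve complex valued linear algebraic systems, *Numer. Algorithms*, 66(2014), 811-841.

[5] Z.-Z. Bai, M. Benzi and F. Chen, Modified HSS iteration methods for a class of complex symmetric linear systems, *Computing*, 87(2010), 93-111.

[6] Z.-Z. Bai, M. Benzi and F. Chen, On preconditioned MHSS iteration methods for complex symmetric linear systems, *Numer. Algorithms*, 56(2011), 297-317.

[7] Z.-Z. Bai, G. H. Golub and M. K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, *SIAM J. Matrix Anal. Appl.*, 24(2003), 603-626.

[8] E. Bertolazzi and M. Frego, Preconditioning complex symmetric linear systems, arXiv:1405.6297, 2014.

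[9] W. Pusz and S. L. Woronowicz, Functional calculus for sesquilinear forms and the purification map, *Rep. Math. Phys.*, 8(1975), 159-170.
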